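\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\ul}{\underline}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Horizon Dependence of Error Estimates for Learning a Time-Varying Transmission Rate in the SIR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gronwall estimates for learning the transmission rate of a susceptible--infected--recovered (SIR) model grow exponentially with the time horizon $T$. We determine how far this dependence can be improved for the model without demography, with a fixed initial state and recovery rate, and with transmission rates that obey fixed range and Lipschitz bounds. The best Lipschitz constant of the control-to-state map is $\exp((\kappa+o(1))\sqrt T)$. The constant $\kappa$ is explicit and involves the Laplace limit $0.6627\ldots$. It is positive exactly when a maximally suppressed epidemic can rebound. In that case every deterministic solver that reads point values of the rate needs, in the worst case, $\exp((\kappa-o(1))\sqrt T)$ of them to reach a small fixed accuracy. The same threshold governs least-squares training of ReLU splines through Euler's method, for true rates with a fixed margin inside the constraints. Polynomial network and sample sizes and a polynomially small optimization gap give an accurate discrete fit. With more steps than the threshold, the learned continuous model is also accurate. With fewer, there is a smooth true rate, depending on the horizon and the step, for which every such fit has, with high probability, a continuous-trajectory error of order one.
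\end{abstract}
\noindent\textbf{Keywords:} Universal differential equations; SIR model; Error estimates; Lower bounds; Parametric resonance.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 65L70; 34D08; 92D30; 68T07.

\section{Introduction}
A universal differential equation \cite{rack} keeps the known part of a model and fits the unknown part through a numerical solver. The fitted term is then interpreted as a term of the continuous model. This is justified only if the discrepancy introduced by the solver stays small over the whole observation window. We ask how the required resolution grows with the length of that window.

Song, Xiao, Lou and Yin \cite{song} bound the error of such a procedure by approximation, numerical, generalization and optimization terms. For the SIR model their constants contain the factor $\exp(2\max\{\bmax,\gamma\}T)$, and they note that it may be conservative on long intervals. Their experiments also show that a coarser Euler grid can leave the training loss almost unchanged while increasing the continuous error. A Gronwall factor of the same type appears in \cite[Theorem 11.1]{als} for epidemic models with learned transmission closures. The effect of the solver on learning has been studied empirically by Ott et al.\ \cite{ott} and Creswell et al.\ \cite{cres}. Zhu et al.\ \cite{zhu} obtain its order in the step size through inverse modified equations.

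Sensitivity of epidemic models also has precedents. Morris et al.\ \cite{morris} show that time-limited interventions are not robust to timing errors. Chaos has been proved for periodically forced variants of the SIR model in which susceptibles are replenished \cite{glen,carv}. The closed model considered here has only a finite supply of susceptibles. We show that this supply rules out exponential sensitivity but still permits sensitivity exponential in $\sqrt T$. To our knowledge, neither the upper nor the lower bound was known.

We use the SIR setting of \cite{song}. The state $x_\beta=(S_\beta,I_\beta,R_\beta)$ solves
\begin{equation}\label{sir}
 S'=-\beta(t)SI,\qquad I'=\beta(t)SI-\gamma I,\qquad R'=\gamma I
\end{equation}
on $[0,T]$. The rate $\gamma>0$ and the initial state $x_0=(S_0,I_0,R_0)$ are known, with $S_0,I_0>0$, $R_0\ge0$ and $S_0+I_0+R_0=1$. We write $\|x\|_\X=\sup_t|x(t)|_1$. Fix $0\le\bmin<\bmax$ and $L_0>0$. For $\mu\ge0$, let
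\[
 \B^\mu=\{\beta\in C([0,T]):\ \bmin+\mu\le\beta\le\bmax-\mu,\ \operatorname{Lip}(\beta)\le L_0-\mu\}.
\]
The admissible class is $\B=\B^0$. The class $\U_N\subset\B$ consists of the admissible linear splines on $N$ equal intervals, which are ReLU networks with one hidden layer.

Let $x^h_\beta$ be the linearly interpolated Euler solution with $J$ steps of length $h=T/J$. We always assume $h\max\{\bmax,\gamma\}\le1/2$, so that it stays in the population simplex. The best stability constant and the uniform numerical error are
\[
 \Lambda(T)=\sup_{\beta\ne\tilde\beta\in\B}
 \frac{\|x_\beta-x_{\tilde\beta}\|_\X}{\|\beta-\tilde\beta\|_\infty},
 \qquad
 \Num(h)=\sup_{\beta\in\B}\|x_\beta-x^h_\beta\|_\X .
\]

A true rate $\beta^*\in\B$, with trajectory $x^*=(S^*,I^*,R^*)$, generates observations $Y_i=I^*(t_i)+\xi_i$, $1\le i\le M$. The pairs $(t_i,\xi_i)$ are iid, $t_i$ is uniform on $[0,T]$, $\mathbb E[\xi_i\mid t_i]=0$ and $|\xi_i|\le\sigma$. The training loss and the optimization gap are
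\[
 \mathcal L_{M,h}(\beta)=\frac1M\sum_{i=1}^M(I^h_\beta(t_i)-Y_i)^2,
 \qquad
 \rho(\beta)=\mathcal L_{M,h}(\beta)-\min_{\U_N}\mathcal L_{M,h}.
\]
The excess population risks of the continuous and discrete models are
\[
 \E(\beta)=\frac1T\int_0^T(I_\beta-I^*)^2\,dt,
 \qquad
 \E_h(\beta)=\frac1T\int_0^T(I^h_\beta-I^*)^2\,dt .
\]

Constants $C$, implied constants and the meaning of ``large $T$'' may depend on $\gamma$, $x_0$, $\bmin$, $\bmax$, $L_0$, $\sigma$ and on parameters fixed in the statement at hand. They do not depend on $T$, $J$, $N$, $M$ or the controls. Terms $o(1)$ refer to $T\to\infty$.

\section{Main Theoretical Results}
For a constant transmission rate $q\ge0$, the final susceptible fraction $S_\infty(q)$ is the unique solution in $(0,S_0]$ of
\[
 s=S_0\exp\bigl(-q(S_0+I_0-s)/\gamma\bigr).
\]
Let $\theta=1.1996\ldots$ be the positive solution of $\theta\tanh\theta=1$, and define
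\begin{equation}\label{kappa}
\begin{gathered}
 \lambda=\frac{\theta}{\cosh\theta}=\frac1{\sinh\theta}=0.6627\ldots,\qquad
 \mathcal R=\frac{\bmax S_\infty(\bmin)}{\gamma},\\
 \ell_*=\max\{0,\log\mathcal R\},\qquad
 \kappa=\lambda\sqrt{\gamma\ell_*}.
\end{gathered}
\end{equation}
The number $\lambda$ is the Laplace limit. The number $\mathcal R$ is the reproduction number obtained by fully reopening after the epidemic has run its course at the lowest admissible rate.

\begin{theorem}[Sharp Sensitivity]\label{thm:sens}
Put $B=\bmax/\gamma$ and $A=\max\{B,\gamma T+\log(1/I_0)\}$. For every $T>0$,
\begin{equation}\label{explicit}
 \Lambda(T)\le3\Bigl(T+\gamma^{-1}\sqrt{A/B}\Bigr)e^{\lambda\sqrt{AB}}.
\end{equation}
Moreover,
\[
 \lim_{T\to\infty}\frac{\log\Lambda(T)}{\sqrt T}=\kappa .
\]
If $\mathcal R<1$, then $\sup_T\Lambda(T)<\infty$.
\end{theorem}

Next, consider all deterministic algorithms that approximate $I_\beta$ using at most $J$ adaptively chosen point values of $\beta$. Let $e_J$ be the infimum of their worst-case errors in the uniform norm over $\beta\in\B$. Euler's method is one such algorithm.

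\begin{theorem}[Sharp Numerical Error]\label{thm:num}
Fix $c'>\kappa$. For large $T$ and all $J\ge T^3$,
\[
 e_J\le\Num(T/J)\le e^{c'\sqrt T}/J .
\]
If $0<c<\kappa$, there is $c_0>0$ such that, for large $T$ and all $J\ge T^3$,
\[
 e_J\ge c_0\min\{1,e^{c\sqrt T}/J\}.
\]
\end{theorem}

When the true rate has a margin inside the constraints, the numerical term is the only one that needs a superpolynomial constant.

\begin{theorem}[Total Error Bound]\label{thm:total}
Fix $\mu>0$ and $c'>\kappa$. Let $T$ be large, $\beta^*\in\B^\mu$ and $0<\delta<1$, and let $N\ge T^3$ divide $J$. Put
\[
 \zeta=\frac{16(1+\sigma)}{\sqrt M}+(1+\sigma)^2\sqrt{\frac{\log(2/\delta)}{2M}}.
\]
With probability at least $1-\delta$, every $\hat\beta\in\U_N$ satisfies
\[
 \E_h(\hat\beta)\le\frac{CT^4}{N^2}+2\zeta+\rho(\hat\beta),
 \qquad
 \E(\hat\beta)\le2\E_h(\hat\beta)+\frac{2e^{2c'\sqrt T}}{J^2}.
\]
\end{theorem}

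Theorem~\ref{thm:num} leaves open the possibility that training avoids the controls on which the solver is inaccurate. The last theorem excludes it. Call $\hat\beta\in\U_N$ \emph{well trained} if
\begin{equation}\label{trained}
 N\ge T^8,\qquad N\text{ divides }J,\qquad M\ge T^{22},\qquad\rho(\hat\beta)\le T^{-11}.
\end{equation}
For such $N$ and $M$, this includes every global minimizer of the training loss. The powers of $T$ have not been optimized.

\begin{theorem}[Resolution Threshold for Learning]\label{thm:learn}
\leavevmode
\begin{enumerate}
\item Fix $c'>\kappa$ and $\mu>0$. Let $T$ be large, $J\ge e^{c'\sqrt T}$ and $\beta^*\in\B^\mu$. For any $N,M$ as in \eqref{trained}, with probability at least $1-e^{-T}$, every well-trained $\hat\beta$ satisfies
\[
 \|I_{\hat\beta}-I^*\|_\infty\le2T^{-3}.
\]
\item Fix $0<c<\kappa$. There are $\mu,c_0>0$ such that, for large $T$ and every $J$ with $T^8\le J\le e^{c\sqrt T}$, some $\beta^*\in\B^\mu\cap C^\infty$ has the following property. For any $N,M$ as in \eqref{trained}, with probability at least $1-e^{-T}$, every well-trained $\hat\beta$ satisfies
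\[
 \|I^h_{\hat\beta}-I^*\|_\infty\le T^{-3},
 \qquad\text{but}\qquad
 \|I_{\hat\beta}-I^*\|_\infty\ge c_0
 \quad\text{and}\quad
 \E(\hat\beta)\ge c_0/T .
\]
\end{enumerate}
\end{theorem}

Every admissible control has $\E\le2/(\gamma T)$, because $\int I_\beta\le1/\gamma$. In the second case, the learned continuous model therefore has the largest possible risk up to a constant factor. This holds even with noiseless observations, arbitrarily large samples and exact optimization.

The exponent $\kappa\sqrt T$ has three sources:
\begin{itemize}
\item \textbf{Length.} In logarithmic variables, perturbations solve the equation of a loaded string. Its length is $\int\beta S\,dt\le\gamma T+\log(1/I_0)$.
\item \textbf{Mass.} The mass of the string is $\int\beta I\,dt=\log(S_0/S(T))$. Asymptotically, only an amount $\ell_*$ of it can be spread over a long interval.
\item \textbf{Resonance.} Growth is fastest when the mass is divided into equal, suitably spaced packets. These correspond to order $\sqrt T$ small epidemic waves, and optimizing their spacing gives $\lambda$.
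\end{itemize}

\begin{remark}[Scope of the results]
The lower bounds are worst-case statements for large $T$. The rate that realizes them depends on $T$ and $J$, and its prevalence is of order $1/T$ for a long time before a final wave. The continuous error is that of solving \eqref{sir} from $x_0$ with the learned rate, without restarting from data. Models with births or waning immunity are not covered.
\end{remark}

\section{Proof of the Upper Bounds}
Integrating $R'$ and $(\log I)'$ in \eqref{sir} gives, for every $\beta\in\B$,
\begin{equation}\label{budget}
 \int_0^TI_\beta\le\frac1\gamma,\qquad
 \int_0^T\beta S_\beta\le\gamma T+\log\frac1{I_0},\qquad
 S_\beta\ge S_0e^{-\bmax/\gamma}.
\end{equation}

We also recall the classical final-size facts. For $q>0$, the function
\[
 F_q(s)=S_0+I_0-s+(\gamma/q)\log(s/S_0)
\]
is concave, tends to $-\infty$ at $0$, and equals $I_0>0$ at $S_0$. It thus has exactly one zero $S_\infty(q)$ in $(0,S_0)$, and its derivative is positive there. This means $qS_\infty(q)<\gamma$. Under the constant rate $q$ we have $I=F_q(S)$, so $S$ tends to $S_\infty(q)$ and $I$ decays exponentially. Finally, $S_\infty(q)\in[S_0e^{-q/\gamma},S_0]$, and uniqueness of the root implies that $S_\infty$ is continuous on $[0,\infty)$.

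\subsection{The Error Equation}
A \emph{pseudo-trajectory} is a Lipschitz curve $\tilde x=(\tilde S,\tilde I,\tilde R)$ in the population simplex with $\tilde x(0)=x_0$ and $\tilde S,\tilde I>0$. Its \emph{defects} relative to $\beta\in\B$ are
\[
 r_I=\beta\tilde S-\gamma-(\log\tilde I)',\qquad
 r_S=-\beta\tilde I-(\log\tilde S)'.
\]
The errors $y=\log(I_\beta/\tilde I)$ and $z=\log(S_\beta/\tilde S)$ vanish at $0$ and satisfy
\begin{equation}\label{err}
 y'=az+r_I,\qquad z'=-by+r_S,\qquad
 a=\beta\tilde S\,\frac{e^z-1}{z},\quad b=\beta\tilde I\,\frac{e^y-1}{y},
\end{equation}
where the quotients equal $1$ at $0$. These equations are exact. The coefficient $a$ lies between $\beta\tilde S$ and $\beta S_\beta$, and $b$ lies between $\beta\tilde I$ and $\beta I_\beta$. In particular, $0\le a,b\le\bmax$.

We use two kinds of pseudo-trajectory. For $\tilde x=x_{\tilde\beta}$,
\begin{equation}\label{defctl}
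 r_I=(\beta-\tilde\beta)\tilde S,\qquad r_S=-(\beta-\tilde\beta)\tilde I .
\end{equation}
For $\tilde x=x^h_\beta$, write $\ul t=h\lfloor t/h\rfloor$ and $\ul f(t)=f(\ul t)$. With $g=\beta S^h-\gamma$ and $v=\beta I^h$, the Euler update gives $(R^h)'=\gamma\ul{I^h}$ and
\begin{equation}\label{defeul}
 r_I=g-\ul g+\frac{(t-\ul t)\,\ul g^2}{1+(t-\ul t)\ul g},\qquad
 r_S=-(v-\ul v)+\frac{(t-\ul t)\,\ul v^2}{1-(t-\ul t)\ul v}.
\end{equation}
The step restriction gives $|I^h-\ul{I^h}|\le ChI^h$, $I^h\le\frac32\ul{I^h}$ and $(\log S^h)'\ge-2\bmax\ul{I^h}$. Hence
\begin{equation}\label{eulbasic}
 |r_I|\le Ch,\qquad|r_S|\le ChI^h,\qquad\int_0^T\bigl(I^h+\ul{I^h}\bigr)\le C,\qquad S^h\ge1/C .
\end{equation}

The homogeneous part of \eqref{err} is the string equation, for which bounds exponential in the square root of length times mass are classical \cite{kac}. The best exponent is the Lyapunov exponent of a planar switched system. It is an instance of the worst-trajectory analysis of Balde and Boscain \cite{balde} and of the computation of Agrachev and Motta \cite{agr}, and we do not claim it as new. We give a direct proof with an explicit prefactor, using a piecewise first integral in the manner of \cite{marg}.

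\begin{lemma}\label{lem:string}
Let $a,b\ge0$ be integrable, let $\omega>0$, and put $|(y,z)|_\omega=(y^2+z^2/\omega^2)^{1/2}$. Every solution of $y'=az$, $z'=-by$ satisfies, for $s\le t$,
\[
 |(y,z)(t)|_\omega\le\frac32\exp\Bigl(\frac\lambda2\int_s^t\bigl(\omega a+b/\omega\bigr)\Bigr)|(y,z)(s)|_\omega .
\]
\end{lemma}
\begin{proof}
Rescaling $z$ reduces the claim to $\omega=1$. Put $p=y/z$. The sector
\[
 \Sigma=\{z>0,\ -e^{-\theta}\le p\le e^\theta\}
\]
has a right angle. On $\Sigma$ define
\[
 V=ze^{\lambda p/2}=\sqrt{y^2+z^2}\,e^{\phi(p)},\qquad
 \phi(p)=\tfrac\lambda2p-\tfrac12\log(1+p^2).
\]
Since $\phi(e^\theta)-\phi(-e^{-\theta})=\lambda\cosh\theta-\theta=0$, the function $V$ extends to a Lipschitz function on the plane that is invariant under quarter turns. The value of $\phi$ is $-0.143$ at the endpoints, and $0.058$ and $-0.163$ at its two critical points, to three decimals. Its oscillation is therefore less than $\log(3/2)$.

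For almost every time at which the solution lies in $\Sigma$,
\[
 (\log V)'=-bp+\tfrac\lambda2(a+bp^2)
 =\tfrac\lambda2(a+b)+\tfrac\lambda2b\,(p-e^\theta)(p+e^{-\theta})
 \le\tfrac\lambda2(a+b),
\]
where we used $\lambda\sinh\theta=1$. The quarter turn $(y,z)\mapsto(z,-y)$ exchanges $a$ and $b$, so the inequality also holds in the other three sectors. Integration completes the proof.
\end{proof}

\subsection{Sensitivity and Numerical Error}
\begin{lemma}\label{lem:mass}
For each $\nu>0$ there is $\tau$ with the following property. For all $T$ and $\beta\in\B$, there is a union $E$ of two intervals, each of length at most $\tau$, such that
\[
 \int_{[0,T]\setminus E}\beta I_\beta\le\ell_*+\nu .
\]
If $\mathcal R<1$, then $I_\beta(t)\le Ce^{-t/C}$.
\end{lemma}
\begin{proof}
Let $t'$ be the first time at which $S\le e^{\nu/3}S_\infty(\bmin)$. Let $t''$ be the first time in $[t',T]$ at which $S\le e^{-\nu/3}\gamma/\bmax$. Either time is set to $T$ if it does not exist.

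Suppose $t'>0$. Then $\bmin>0$, since $S_\infty(0)=S_0$. The function $I-F_{\bmin}(S)$ vanishes at $0$ and has derivative $\gamma(\beta/\bmin-1)I\ge0$. On $[0,t']$, the value of $I$ is thus at least the minimum of $F_{\bmin}$ over $[e^{\nu/3}S_\infty(\bmin),S_0]$. This minimum is positive, so \eqref{budget} gives $t'\le C$.

Next, $\int_{t'}^{t''}\beta I=\log(S(t')/S(t''))\le\ell_*+2\nu/3$. After $t''$ we have $I'\le-\gamma(1-e^{-\nu/3})I$. For a sufficiently large $\tau$, the integral of $\beta I$ beyond $t''+\tau$ is therefore at most $\nu/3$. Take $E=[0,t']\cup[t'',t''+\tau]$.

If $\mathcal R<1$, choose $\nu$ with $e^{2\nu/3}\mathcal R\le1$. Then $t''=t'\le C$, and the decay follows.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Fix $c'>\kappa$ and let $T$ be large. If the defects of $\tilde x$ relative to $\beta\in\B$ satisfy $|r_I|,|r_S|\le d$, then $\|x_\beta-\tilde x\|_\X\le de^{c'\sqrt T}$.
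\end{proposition}
\begin{proof}
The simplex has diameter $2$, so we may assume $d\le2e^{-c'\sqrt T}$. Choose $\nu>0$ with
\[
 c'':=\lambda e^\nu\sqrt{\gamma(\ell_*+\nu)}<c',
\]
and put $\omega=\sqrt{(\ell_*+\nu)/(\gamma T)}\le1$. Consider the maximal initial interval on which $|y|,|z|\le\nu$. On it, $a\le e^\nu\beta S_\beta$ and $b\le e^\nu\beta I_\beta$.

Regard $a,b$ as given coefficients. On a subinterval of either interval of $E$, the propagator of the homogeneous system has $\omega$-norm at most $e^{\bmax\tau}/\omega$. On the remaining intervals we apply Lemma~\ref{lem:string}. By \eqref{budget} and Lemma~\ref{lem:mass}, their exponents sum to at most
\[
 \frac{\lambda e^\nu}{2}\Bigl(\omega\gamma T+\omega\log\frac1{I_0}+\frac{\ell_*+\nu}{\omega}\Bigr)\le c''\sqrt T+C .
\]
Variation of constants in \eqref{err} now gives $|y|+|z|\le CdT^{5/2}e^{c''\sqrt T}$. For large $T$ this is less than $\nu$, so the maximal interval is $[0,T]$. Finally, $|x_\beta-\tilde x|_1\le2(|y|+|z|)$.
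\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:sens} and~\ref{thm:num}]
Proposition~\ref{prop:stab} and \eqref{defctl} give $\limsup T^{-1/2}\log\Lambda(T)\le\kappa$. For the numerical bound, use \eqref{eulbasic} and apply the proposition with $d=CT/J$ and an exponent strictly between $\kappa$ and $c'$.

For the remaining claims, differentiate $(\log I,\log S)$ along a segment in the convex set $\B$, in a direction $\psi$ with $\|\psi\|_\infty=1$. The derivative $(y,z)$ solves
\[
 y'=\beta Sz+S\psi,\qquad z'=-\beta Iy-I\psi,\qquad y(0)=z(0)=0 .
\]
The derivative of the state has $\ell^1$ norm at most $2(S|z|+I|y|)$. With $\omega=\sqrt{B/A}\le1$, this is at most $2|(y,z)|_\omega$. By \eqref{budget}, $\int\beta S\le A$ and $\int\beta I\le B$, and the $\omega$-norm of the forcing has integral at most $T+1/(\gamma\omega)$. Lemma~\ref{lem:string} yields \eqref{explicit}.

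If $\mathcal R<1$, put $W(t)=1+\int_0^t|z'|$. Then $|y|\le CtW$, and Lemma~\ref{lem:mass} gives $W'\le C(1+t)e^{-t/C}W$. Thus $W$ and $S|z|+I|y|$ are bounded uniformly in $T$.
\end{proof}

\subsection{Approximation Error}
An interpolation error in $\beta^*$ can be amplified by the dynamics. We avoid this by choosing each nodal value to correct for the current error in $S$.

\begin{lemma}\label{lem:approx}
Fix $\mu>0$. Let $T$ be large and $\beta^*\in\B^\mu$, and let $N\ge T^3$ divide $J$. Then some $\beta\in\U_N$ satisfies $\|I^h_\beta-I^*\|_\infty\le CT^2/N$.
\end{lemma}
\begin{proof}
Put $\Delta=T/N\ge h$, $\tau_k=k\Delta$ for $k\ge0$, and $\tau_{-1}=0$. Let $w=\log(S^h_\beta/S^*)$, and define the nodal values successively by
\[
 \beta(\tau_k)=\beta^*(\tau_k)e^{-w(\tau_{k-1})}.
\]
Suppose that the spline is admissible on $[0,\tau_k]$, as it is for $k=0$. The following estimates hold on this interval, with constants independent of $k$.

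By \eqref{budget} and \eqref{eulbasic}, $w$ is bounded and $C$-Lipschitz. Hence $\beta=\beta^*e^{-w}+O(\Delta)$, and
\[
 \bigl(\log(I^h/I^*)\bigr)'=\beta S^h-\beta^*S^*-r_I=O(\Delta).
\]
It follows that $|I^h-I^*|\le C\Delta T(I^h+I^*)$. Both infected fractions have bounded integrals, so $R^h-R^*=\gamma\int(\ul{I^h}-I^*)=O(\Delta T)$. Conservation of the population gives $w=O(\Delta T)$. Therefore $\beta-\beta^*=O(\Delta T)$ and
\[
 w'=\beta^*I^*-\beta I^h-r_S=O(\Delta T).
\]
The next nodal value thus satisfies
\[
 |\beta(\tau_{k+1})-\beta^*(\tau_{k+1})|\le C\Delta T,\qquad
 |\beta(\tau_{k+1})-\beta(\tau_k)|\le(L_0-\mu+C\Delta T)\Delta .
\]
Since $\Delta T=T^2/N\le1/T$, the spline is admissible on $[0,\tau_{k+1}]$ for large $T$. Induction proves the lemma.
\end{proof}

\subsection{Generalization Error}
\begin{lemma}\label{lem:gen}
With probability at least $1-\delta$, $\sup_{\beta\in\B}|\mathcal L_{M,h}(\beta)-\mathbb E\mathcal L_{M,h}(\beta)|\le\zeta$.
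\end{lemma}
\begin{proof}
We apply the standard Rademacher argument \cite[Chapter 26]{ssbd} to the trajectories. Each function $I^h_\beta=(1-S^h_\beta)-R^h_\beta$ is a difference of two nondecreasing functions with values in $[0,1]$. On the ordered sample, a nondecreasing function of this kind is a convex combination of indicators of final segments. Its sum against independent random signs is therefore bounded by the maximal absolute value of an $M$-step simple random walk. By Doob's inequality, this maximum has mean at most $2\sqrt M$. The Rademacher complexity of $\{I^h_\beta:\beta\in\B\}$ is thus at most $4/\sqrt M$.

The squared loss is $2(1+\sigma)$-Lipschitz in the prediction. Contraction and symmetrization bound the expectation of each one-sided supremum by $16(1+\sigma)/\sqrt M$. The loss lies in $[0,(1+\sigma)^2]$, so the bounded-differences inequality, applied to each side at level $\delta/2$, gives the claim.
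\end{proof}

\subsection{Total Error Bound}
\begin{proof}[Proof of Theorem~\ref{thm:total} and of Theorem~\ref{thm:learn}(1)]
Conditional centering of the noise gives $\mathbb E\mathcal L_{M,h}(\beta)=\E_h(\beta)+\mathbb E\xi_1^2$. On the event of Lemma~\ref{lem:gen},
\[
 \E_h(\hat\beta)\le\min_{\U_N}\E_h+2\zeta+\rho(\hat\beta).
\]
Lemma~\ref{lem:approx} bounds the minimum, and $\E\le2\E_h+2\Num(h)^2$. This proves Theorem~\ref{thm:total}.

For $T\ge1$, a $C$-Lipschitz function $f$ on $[0,T]$ with $|f|\le1$ satisfies
\begin{equation}\label{interp}
 \|f\|_\infty^3\le C\int_0^Tf^2 .
\end{equation}
Indeed, $|f|\ge\|f\|_\infty/2$ on an interval of length at least $\|f\|_\infty/C$. Take $\delta=e^{-T}$ in Theorem~\ref{thm:total}. Every well-trained $\hat\beta$ then has $\E_h(\hat\beta)\le CT^{-21/2}$, and so
\begin{equation}\label{fit}
 \|I^h_{\hat\beta}-I^*\|_\infty\le CT^{-19/6}\le T^{-3}.
\end{equation}
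If $J\ge e^{c'\sqrt T}$, the upper bound of Theorem~\ref{thm:num} with an exponent in $(\kappa,c')$ gives $\Num(h)\le T^{-3}$. This proves Theorem~\ref{thm:learn}(1).
\end{proof}

\section{Proof of the Lower Bounds}
Fix $0<c<\kappa$ throughout this section. We construct an epidemic with three phases. A first wave converts small defects into an error in $S$. A train of small waves amplifies this error by parametric resonance. A final wave makes it visible in $I$.

\subsection{Construction and Setup}
For $\mu>0$, put $\beta_-=\bmin+\mu$, $\beta_+=\bmax-\mu$ and $\bar S=S_\infty(\beta_-)$. By continuity of $S_\infty$, we can fix $\mu\in(0,L_0/2]$ and $\ell>0$ such that
\begin{equation}\label{margin}
 \beta_-<\gamma/\bar S<\gamma e^\ell/\bar S<\beta_+,\qquad\lambda\sqrt{\gamma\ell}>c .
\end{equation}

\begin{lemma}\label{lem:hill}
Let $P=2\cosh\theta$. There is a smooth positive $P$-periodic function $Q$, with mean $1$ and constant near $0$, with the following property. The propagator over $[0,P]$ of
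\begin{equation}\label{hill}
 \frac{dX}{du}=\begin{pmatrix}0&1\\-Q(u)&0\end{pmatrix}X
\end{equation}
is $-G$, where $G$ has positive entries and its largest eigenvalue $m$ satisfies $P^{-1}\sqrt{\gamma\ell}\,\log m>c$.
\end{lemma}
\begin{proof}
On $[0,P]$, take $Q=\nu+(1-\nu)P\varphi_\nu$, where $\varphi_\nu$ is a smooth probability density supported within distance $\nu$ of $P/2$. As $\nu\to0$, solutions remain bounded by Gronwall's inequality, and the propagator tends to
\[
 \begin{pmatrix}1&P/2\\0&1\end{pmatrix}
 \begin{pmatrix}1&0\\-P&1\end{pmatrix}
 \begin{pmatrix}1&P/2\\0&1\end{pmatrix}
 =-\begin{pmatrix}\cosh2\theta&P\sinh^2\theta\\P&\cosh2\theta\end{pmatrix}.
\]
The positive matrix on the right has eigenvalues $e^{\pm2\theta}$, and $2\theta/P=\lambda$. By \eqref{margin}, every sufficiently small $\nu$ has the required property.
\end{proof}

Fix this $Q$, and put
\[
 \varepsilon=\sqrt{\ell/(\gamma T)},\qquad n_T=\lfloor\ell/(P\varepsilon)\rfloor-1 .
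\]
Since $\ell/\varepsilon=\sqrt{\gamma\ell T}$, we have $m^{n_T}\ge e^{c\sqrt T}$ for large $T$. Fix also $D>0$ and a smooth function $\chi:[0,D]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $D$, and satisfies $\bmax\|\chi'\|_\infty\le L_0/4$.

For each $n\in\{1,\ldots,n_T\}$ we now define a rate $\beta^*=\beta^*_{T,n}$. All estimates are uniform in $n$. Feedback formulas serve only to define $\beta^*$, which is afterwards a fixed function of time.

\paragraph{1. The first wave.}
Take $\beta^*=\beta_-$ on $[0,T_0]$. On $[T_0,T_1]$, where $T_1=T_0+D$, solve \eqref{sir} with
\[
 \beta^*=\bigl(1-\chi(t-T_0)\bigr)\beta_-+\chi(t-T_0)\frac{\gamma}{S^*+I^*}.
\]
On this interval $S^*+I^*\ge\bar Se^{-\gamma D}$. Hence $\beta^*$ is bounded, and $S^*$ and $I^*$ change by bounded factors. The ratio $I^*(T_1)/S^*(T_1)$ is therefore a positive continuous function of $T_0$ that is at most $Ce^{-T_0/C}$. For large $T$, choose $T_0$ so that this ratio equals $\varepsilon^2Q(0)$. Then $T_0\to\infty$, $T_0=O(\log T)$, and $S^*=\bar S+o(1)$ on $[T_0,T_1]$.

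\paragraph{2. The resonant waves.}
Define $u(t)$ by
\[
 u(T_1)=0,\qquad u'=\varepsilon a^*,\qquad
 a^*=\frac{\gamma}{1+\varepsilon^2Q(u)-\varepsilon Q'(u)/Q(u)}=\gamma+O(\varepsilon).
\]
Let $T_2$ be the time at which $u=nP$. On $[T_1,T_2]$, set
\begin{equation}\label{waves}
 S^*=S^*(T_1)\exp\Bigl(-\varepsilon\int_0^uQ\Bigr),\qquad
 I^*=\varepsilon^2Q(u)S^*,\qquad\beta^*=a^*/S^*.
\end{equation}
This is an exact solution of \eqref{sir}, because
\[
 (\log S^*)'=-\varepsilon^2Qa^*=-\beta^*I^*,\qquad
 (\log I^*)'=a^*(\varepsilon Q'/Q-\varepsilon^2Q)=a^*-\gamma .
\]
Each period lasts $P(1+\varepsilon^2)/(\gamma\varepsilon)$ and multiplies $S^*$ by $e^{-\varepsilon P}$. Hence
\begin{equation}\label{duration}
 T_2-T_1\le T+\frac\ell\gamma-\frac{P}{\gamma\varepsilon},\qquad
 S^*(T_2)\ge\bar Se^{-\ell}-o(1).
\end{equation}

\paragraph{3. The final wave.}
On $[T_2,T_2+D]$, use
\[
 \beta^*=\bigl(1-\chi(t-T_2)\bigr)\frac{\gamma}{S^*+I^*}+\chi(t-T_2)\beta_+,
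\]
and take $\beta^*=\beta_+$ afterwards. Put
\[
 g_0=\tfrac12(\beta_+\bar Se^{-\ell}-\gamma)>0,\qquad\iota=g_0^2/(16\bmax^2).
\]
At time $T_2+D$ we have $I^*\asymp1/T$ and $\beta_+S^*-\gamma\ge2g_0-o(1)$. As long as $\beta_+S^*-\gamma\ge g_0$ and $I^*\le\iota$, the integral of $I^*$ from $T_2+D$ is at most $\iota/g_0$. During that time $\beta_+S^*$ decreases by at most $g_0/16$. Consequently $(\log I^*)'\ge g_0$ until the first time $T_3>T_2+D$ at which $I^*=\iota$. This gives
\begin{equation}\label{final}
 T_3-T_2=O(\log T),\qquad
 \int_{T_2}^{T_3}(T_3-t)I^*(t)\,dt\le\frac1{16\bmax^2}+o(1).
\end{equation}

\paragraph{4. Admissibility.}
By \eqref{duration} and \eqref{final}, $T_3<T$ for large $T$. On $[T_0,T_2+D]$ we have $I^*\asymp1/T$ and $\bar Se^{-\ell}-o(1)\le S^*\le\bar S+o(1)$. By \eqref{margin}, the functions $\gamma/(S^*+I^*)$ and $a^*/S^*$ lie in $(\beta_-,\beta_+)$ wherever they are used. Their time derivatives are $O(1/T)$. Hence $\beta_-\le\beta^*\le\beta_+$ and $\operatorname{Lip}(\beta^*)\le L_0/2$.

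On both sides of $T_1$ and of $T_2$, the rate is locally given by the same smooth feedback $\gamma/(S^*+I^*)$. Thus $\beta^*\in\B^\mu\cap C^\infty$. Since $\log I^*$ is concave on $[0,T_0]$, we also have
\begin{equation}\label{floor}
 I^*\ge1/(CT)\qquad\text{on }[0,T_3].
\end{equation}

\subsection{Amplification of Defects}
Let $K\ge1$ and $d>0$. For $\beta\in\B$ and a pseudo-trajectory $\tilde x$ with defects $r_I,r_S$ relative to $\beta$, consider the following conditions.
\begin{itemize}
\item[(H1)] $|\beta-\beta^*|+|\log(\tilde S/S^*)|+|\log(\tilde I/I^*)|\le K/T$ on $[0,T_3]$.
\item[(H2)] $|r_I|\le Kd$ and $|r_S|\le KdI^*$ on $[0,T_3]$, and $\bigl|\int_{T_1}^tr_I\bigr|\le Kd$ for $t\in[T_1,T_2]$.
\item[(H3)] The quantity $\mathcal D=\int_0^{T_1}\bigl(r_S+\beta_-(\tilde I-\tilde R'/\gamma)\bigr)\,dt$ satisfies $d/K\le|\mathcal D|\le Kd$.
\end{itemize}
The quantity $\mathcal D$ measures the effect of the defects on $\log S+\beta_-R/\gamma$, which is conserved under the constant rate $\beta_-$.

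\begin{proposition}[Amplification]\label{prop:amp}
For each $K\ge1$ there is $c_0>0$ with the following property. For large $T$ and every $0<d\le T^{-3}$, there is $n\in\{1,\ldots,n_T\}$ such that every pair $(\beta,\tilde x)$ satisfying \textup{(H1)--(H3)} for $\beta^*=\beta^*_{T,n}$ obeys
\[
 |I_\beta(T_3)-\tilde I(T_3)|\ge c_0\min\{1,de^{c\sqrt T}\}.
\]
\end{proposition}
\begin{proof}
Let $\eta>0$ be a small constant, fixed below; the constants $C$ do not depend on it. Choose the largest $n\in\{1,\ldots,n_T\}$ with
\[
 \alpha:=m^nd/\varepsilon\le\eta .
\]
Such an $n$ exists for large $T$, because $d/\varepsilon=O(T^{-5/2})$. Then
\begin{equation}\label{alpha}
 \alpha\ge\min\{\eta/m,\,de^{c\sqrt T}\},\qquad d\le\varepsilon\alpha .
\end{equation}
We follow the solution $(y,z)$ of \eqref{err} through the three phases.

\medskip\noindent Step 1: The first wave.
We have $\int_0^{T_1}a\le C\log T$. By (H1), $b\le\bmax(I_\beta+2I^*)$, so $\int_0^{T_1}b\le C$. Lemma~\ref{lem:string} with $\omega=(\log T)^{-1/2}$ and variation of constants give
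\begin{equation}\label{early}
 |y|+|z|\le Cd(\log T)^{3/2}e^{C\sqrt{\log T}}\le dT^{1/4}\qquad\text{on }[0,T_1].
\end{equation}
In particular, $|I_\beta-\tilde I|\le CdT^{1/4}I^*$ on this interval.

The function $w=z+(\beta_-/\gamma)(R_\beta-\tilde R)$ vanishes at $0$ and satisfies
\[
 w'=(\beta_--\beta)(I_\beta-\tilde I)+r_S+\beta_-(\tilde I-\tilde R'/\gamma).
\]
On $[0,T_0]$ we have $|\beta_--\beta|\le K/T$, and on $[T_0,T_1]$ we have $I^*\le C/T$. The first term therefore has integral $O(dT^{-3/4})$, and $w(T_1)=\mathcal D+o(d)$. At time $T_1$,
\[
 R_\beta-\tilde R=-\tilde S(e^z-1)-(I_\beta-\tilde I)=-(\bar S+o(1))z+O(dT^{-3/4}).
\]
Thus $(1-\beta_-\bar S/\gamma+o(1))z(T_1)=\mathcal D+o(d)$. By \eqref{margin} and (H3),
\begin{equation}\label{seed}
 d/C\le|z(T_1)|\le Cd .
\end{equation}

\medskip\noindent Step 2: The resonant waves.
On $[T_1,T_2]$, use $u$ as the time variable and put
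\[
 X=(Y,Z),\qquad Y=y-\int_{T_1}^tr_I,\qquad Z=z/\varepsilon .
\]
By (H2), $y=Y+O(d)$ and $r_S=O(d\varepsilon^2)$. Since $\beta^*I^*=\varepsilon^2Qa^*$, equation \eqref{err} becomes
\[
 \frac{dY}{du}=\frac{a}{\beta^*S^*}Z,\qquad
 \frac{dZ}{du}=-\frac{b}{\beta^*I^*}Qy+O(d).
\]
While $|X|\le1$, condition (H1) shows that both fractions equal $1+O(1/T+|X|)$. Hence $X$ solves \eqref{hill} up to a term $O(|X|/T+|X|^2+d)$.

Let $X_k$ be the value of $X$ at $u=kP$. If $|X_k|$ is below a small constant, Gronwall's inequality gives $|X|\le C(|X_k|+d)<1$ during the next period. Then
\begin{equation}\label{period}
 X_{k+1}=-GX_k+O(|X_k|/T+|X_k|^2+d).
\end{equation}
Put $Z_0=z(T_1)/\varepsilon$ and $U_k=X_k/((-m)^kZ_0)$. By \eqref{early} and \eqref{seed}, $|Z_0|\asymp d/\varepsilon$ and $U_0=(0,1)^\top+O(T^{-1/4})$. Equation \eqref{period} reads
\[
 U_{k+1}=(G/m)U_k+O\bigl(|U_k|/T+\alpha m^{k-n}|U_k|^2+\varepsilon m^{-k}\bigr).
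\]

By the Perron--Frobenius theorem, the powers $(G/m)^k$ converge to a matrix with positive entries. Their norms are therefore bounded by some $C_1$. Moreover, the first entry of $(G/m)^k(0,1)^\top$ is at least some $c_1>0$ for every $k\ge1$.

Let $k\le n$, and suppose that $|U_i|\le C_1+1$ for all $i<k$. Then $|X_i|\le C\eta$, so \eqref{period} applies when $\eta$ is small. Summing the errors and using $n\le C\sqrt T$ gives
\[
 |U_k-(G/m)^k(0,1)^\top|\le C\bigl(T^{-1/4}+n/T+\alpha+\varepsilon\bigr)\le C(\eta+T^{-1/4}).
\]
For small $\eta$ and large $T$, this is at most $\min\{1,c_1/2\}$, which closes the induction. Taking $k=n$ and using $d\le\varepsilon\alpha$, we obtain
\begin{equation}\label{amplified}
 \alpha/C\le|y(T_2)|\le C\alpha,\qquad|z(T_2)|\le C\varepsilon\alpha .
\end{equation}

\medskip\noindent Step 3: The final wave.
Put $\bar y=|y(T_2)|$, and fix $\eta$ so small that also $\bar y\le1/10$. On the maximal initial subinterval of $[T_2,T_3]$ on which $|y|\le2\bar y$, condition (H1) gives $b\le2\bmax I^*$. Therefore
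\[
 |z(t)|\le C\varepsilon\alpha+4\bmax\bar y\int_{T_2}^tI^* .
\]
Integrating the equation for $y$, and using \eqref{final} and \eqref{amplified}, gives
\[
 |y(t)-y(T_2)|\le C\varepsilon\alpha\log T+4\bmax^2\bar y\int_{T_2}^{T_3}(T_3-s)I^*(s)\,ds
 \le\bigl(\tfrac14+o(1)\bigr)\bar y .
\]
The subinterval is thus all of $[T_2,T_3]$, and $\bar y/2\le|y(T_3)|\le1/5$. Since $\tilde I(T_3)\ge\iota/2$,
\[
 |I_\beta(T_3)-\tilde I(T_3)|=\tilde I(T_3)\,|e^{y(T_3)}-1|\ge\alpha/C .
\]
The proposition follows from \eqref{alpha}.
\end{proof}

\subsection{Proof of the Sensitivity and Solver Lower Bounds}
\begin{proof}[Completion of Theorems~\ref{thm:sens} and~\ref{thm:num}]
We combine Proposition~\ref{prop:amp} with the usual adversary argument for numerical integration \cite{tww}. Let $J\ge T^3$ and $d=1/J$, and consider any set of at most $J$ query points. Divide $[0,1]$ into $2J$ equal cells. At least $J$ of them have no query point in their interior. Let $\psi$ be a tent function with slopes $\pm\mu$ on each of $J$ such cells, and zero elsewhere. Then $\psi$ vanishes at all query points, and
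\[
 0\le\psi\le\mu d/4,\qquad\int\psi=\mu d/16 .
\]

For any $n$, take $\beta=\beta^*_{T,n}+\psi\in\B$ and $\tilde x=x^*$. The defects are $r_I=\psi S^*$ and $r_S=-\psi I^*$, and they vanish after time $1<T_1$. Moreover, $\mathcal D=-\int\psi I^*$, and $I^*\ge I_0e^{-\gamma}$ on $[0,1]$. Conditions (H1)--(H3) therefore hold with a constant $K$ that is independent of $T$, $J$, $n$ and the query points.

Choose $n$ by Proposition~\ref{prop:amp} for this $K$ and $d$. Given an algorithm, run it on $\beta^*$ and construct $\psi$ from its queries. It returns the same output for $\beta^*$ and $\beta^*+\psi$, although
\[
 \|I_{\beta^*+\psi}-I_{\beta^*}\|_\infty\ge c_0\min\{1,e^{c\sqrt T}/J\}.
\]
Its error is at least half of this amount on one of the two inputs. This proves the lower bound in Theorem~\ref{thm:num}.

Taking $J=\lceil e^{c\sqrt T}\rceil$ and dividing by $\|\psi\|_\infty$ gives $\Lambda(T)\ge e^{c\sqrt T}/C$. Since $c<\kappa$ was arbitrary, the limit in Theorem~\ref{thm:sens} follows when $\kappa>0$. When $\kappa=0$, it suffices to note that $\Lambda(T)\ge\Lambda(1)>0$ for $T\ge1$.
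\end{proof}

\subsection{Proof of the Learning Lower Bound}
It remains to show that a spline cannot both fit the true curve and cancel the Euler defect. The reason is that the leading part of $\mathcal D$ is the integral of a square.

\begin{lemma}\label{lem:euler}
There is a constant $K$ such that the following holds for large $T$, all $n\in\{1,\ldots,n_T\}$ and all $h=T/J\le T^{-3}$. If $\beta\in\U_J$ and $\|I^h_\beta-I^*\|_\infty\le T^{-3}$, then $(\beta,x^h_\beta)$ satisfies \textup{(H1)--(H3)} with $d=h$.
\end{lemma}
\begin{proof}
We have $R^h-R^*=\gamma\int(\ul{I^h}-I^*)=O(T^{-2})$, and hence $S^h-S^*=O(T^{-2})$. By \eqref{budget} and \eqref{floor}, both logarithms in (H1) are $O(T^{-2})$ on $[0,T_3]$. For an interval $[t,t']\subset[0,T_3]$ of length $1/T$,
\[
 \int_t^{t'}(\beta-\beta^*)S^*
 =\Bigl[\log\frac{I^h}{I^*}\Bigr]_t^{t'}+\int_t^{t'}\bigl(r_I+\beta(S^*-S^h)\bigr)=O(T^{-2}).
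\]
The integrand on the left is $C$-Lipschitz and has mean $O(1/T)$ on this interval. It is therefore $O(1/T)$ at every point of the interval. Since $S^*\ge1/C$, this proves (H1).

The pointwise bounds in (H2) follow from \eqref{eulbasic} and (H1). For the integral conditions, let $f$ be continuous, and smooth within each Euler step with $|f'|,|f''|\le C$. Over one full step, the integral of $f-\ul f$ is $h/2$ times the increment of $f$, up to $O(h^3)$. Partial steps contribute $O(h^2)$. Thus, for all $t\le t'$,
\begin{equation}\label{rect}
 \int_t^{t'}(f-\ul f)=\frac h2\bigl(f(t')-f(t)\bigr)+O(h^2T).
\end{equation}

Because $\beta$ and $S^h$ are affine on each step, \eqref{rect} applies to $g=\beta S^h-\gamma$. On $[T_1,T_2]$, both $g$ and $\ul g$ are $O(\varepsilon)$, by (H1) and \eqref{waves}. Formula \eqref{defeul} then gives
\[
 \int_{T_1}^tr_I=O(h+h^2T+h\varepsilon^2T)=O(h),\qquad T_1\le t\le T_2 .
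\]
This proves (H2).

Finally, put $f=(\beta_--\beta)I^h$. By \eqref{defeul} and $(R^h)'=\gamma\ul{I^h}$,
\[
 \mathcal D=\int_0^{T_1}(f-\ul f)\,dt+\int_0^{T_1}\frac{(t-\ul t)\,\ul v^2}{1-(t-\ul t)\ul v}\,dt .
\]
We have $f(0)=O(1/T)$ by (H1), and $f(T_1)=O(1/T)$ because $I^h(T_1)=O(1/T)$. The first integral is therefore $O(h/T)$ by \eqref{rect}. The second integrand is nonnegative. Its integral is at most $Ch$ by \eqref{eulbasic}, and at least $h/C$ because $v=\beta I^h\ge1/C$ on $[0,1]$. This proves (H3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(2)]
Take $K$ from Lemma~\ref{lem:euler} and put $d=h=T/J$, so that $e^{-c\sqrt T}\le d\le T^{-3}$. Choose $n$ by Proposition~\ref{prop:amp}, and let $\beta^*=\beta^*_{T,n}$ generate the observations. This choice does not depend on $N$, $M$ or the noise.

With probability at least $1-e^{-T}$, every well-trained $\hat\beta$ satisfies \eqref{fit}. It belongs to $\U_J$, because $N$ divides $J$. Lemma~\ref{lem:euler} and Proposition~\ref{prop:amp} give $|I_{\hat\beta}(T_3)-I^h_{\hat\beta}(T_3)|\ge c_0$. Hence $\|I_{\hat\beta}-I^*\|_\infty\ge c_0/2$ for large $T$, and \eqref{interp} gives $\E(\hat\beta)\ge1/(CT)$. Decreasing $c_0$ completes the proof.
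\end{proof}

\section{Example: Explicit Constants}
The main experiment in \cite{song} uses $\gamma=0.2$, $x_0=(0.98,0.02,0)$ and $0.2\le\beta\le0.8$, with $T=12$. For these parameters,
\[
 S_\infty(\bmin)\approx0.812,\qquad\mathcal R\approx3.25,\qquad\kappa\approx0.322 .
\]
The stability constant given in \cite{song} is $L_S=(e^{1.6T}-1)/3.2$. By Theorem~\ref{thm:sens}, the exponent $1.6\,T$ can be lowered to $(\kappa+o(1))\sqrt T$ and no further. Table~\ref{tab} compares the two explicit upper bounds.

\begin{table}[ht]
\centering
\caption{Upper bounds for $\Lambda(T)$, obtained by evaluating the formulas and rounding to two digits.}\label{tab}
\begin{tabular}{ccc}
\toprule
$T$ & $L_S$ from \cite{song} & Bound \eqref{explicit}\\
\midrule
$12$ & $6.8\times10^{7}$ & $1.5\times10^{3}$\\
$100$ & $9.6\times10^{68}$ & $2.2\times10^{5}$\\
$365$ & $1.3\times10^{253}$ & $1.3\times10^{8}$\\
\bottomrule
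\end{tabular}
\end{table}

Since $\mathcal R>1$, the lower bounds apply to this class as $T\to\infty$. They make no quantitative prediction for the particular sinusoidal rate fitted in \cite{song} at $T=12$.

\section{Conclusion and Discussion}
For the closed SIR model with range and Lipschitz constraints on the transmission rate, the worst-case sensitivity is $\exp((\kappa+o(1))\sqrt T)$, with $\kappa$ given by \eqref{kappa}. It is bounded when $\mathcal R<1$ and superpolynomial when $\mathcal R>1$. The exponent does not depend on $L_0>0$, so tightening the slope constraint does not reduce it.

For true rates with a margin inside the constraints, this sensitivity affects the error components differently. The network can correct its own approximation error, and monotonicity controls the sampling error. The solver error is absorbed into the fitted rate and is amplified when that rate is returned to the continuous model. When $\mathcal R>1$, no polynomial number of Euler steps suffices uniformly over the true rates, however accurate the discrete fit.

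We have not determined the subleading factor in $\Lambda(T)$ or its exact growth at $\mathcal R=1$. Theorem~\ref{thm:num} covers deterministic solvers of every order on the Lipschitz class, but the learning threshold is proved only for Euler's method. The corresponding threshold for higher-order solvers aligned with the spline knots remains open.

\begin{thebibliography}{99}
\bibitem{rack} C. Rackauckas et al., Universal differential equations for scientific machine learning, arXiv:2001.04385 (2020).
\bibitem{song} P. Song, Y. Xiao, Y. Lou, S. Yin, Error estimates and convergence analysis for learning mechanism--AI coupled dynamical systems, arXiv:2611.10520 (2026).
\bibitem{als} A. Alsammani, M. Martcheva, Structure-preserving universal differential equations for epidemic dynamics, arXiv:2611.23291 (2026).
\bibitem{ott} K. Ott, P. Katiyar, P. Hennig, M. Tiemann, ResNet after all? Neural ODEs and their numerical solution, arXiv:2007.15386 (2020).
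\bibitem{cres} R. Creswell et al., Understanding the impact of numerical solvers on inference for differential equation models, arXiv:2307.00749 (2023).
\bibitem{zhu} A. Zhu, P. Jin, B. Zhu, Y. Tang, On numerical integration in neural ordinary differential equations, arXiv:2206.07335 (2022).
\bibitem{morris} D. H. Morris, F. W. Rossine, J. B. Plotkin, S. A. Levin, Optimal, near-optimal, and robust epidemic control, arXiv:2004.02209 (2020).
\bibitem{glen} P. Glendinning, L. P. Perry, Melnikov analysis of chaos in a simple epidemiological model, J. Math. Biol. 35 (1997) 359--373.
\bibitem{carv} J. P. S. Maur\'icio de Carvalho, A. A. Rodrigues, Strange attractors in a dynamical system inspired by a seasonally forced SIR model, arXiv:2103.13160 (2021).
\bibitem{kac} I. S. Kac, M. G. Krein, On the spectral functions of the string, Amer. Math. Soc. Transl. (2) 103 (1974) 19--102.
\bibitem{balde} M. Balde, U. Boscain, Stability of planar switched systems: the nondiagonalizable case, arXiv:math/0610401 (2006).
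\bibitem{agr} A. A. Agrachev, M. Motta, Lyapunov exponents of linear switched systems, arXiv:2312.11317 (2023).
\bibitem{marg} M. Margaliot, G. Langholz, Necessary and sufficient conditions for absolute stability: the case of second-order systems, IEEE Trans. Circuits Syst. I 50 (2003) 227--234.
\bibitem{ssbd} S. Shalev-Shwartz, S. Ben-David, Understanding Machine Learning: From Theory to Algorithms, Cambridge University Press, 2014.
\bibitem{tww} J. F. Traub, G. W. Wasilkowski, H. Wo\'zniakowski, Information-Based Complexity, Academic Press, 1988.
\end{thebibliography}
\end{document}
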